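# The $L^2$ matching problem between functional shapes: an existence result for arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^2$ matching model for functional shapes seeks a signal on a fixed surface that minimizes an $L^2$ penalty plus a Gaussian varifold distance to a target. Minimizing sequences may oscillate, and a minimizer is known to exist only when the weight of the penalty is large.

We show that this restriction is generically unnecessary. On a triangulated or generic smooth surface, a generic target signal admits a unique optimal signal for all weights at once. The same holds for an explicit class of targets, and finite element minimizers then converge strongly. The proof continues the optimality condition to two complex variables, where the Gaussian kernel prevents two wells of the potential from keeping the same depth.

## 1. Introduction

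**Context and previous work.** A functional shape (fshape) is a surface carrying a scalar signal. In the model of Charlier, Charon and Trouvé [1], with the geometry held fixed, a surface $X$ is matched to a target $(Y,g)$ by minimizing
$$\frac{\gamma_f}{2}\|f\|_{L^2(X)}^2+\frac{\gamma_W}{2}\|\mu_{(X,f)}-\mu_{(Y,g)}\|_{W'}^2 \tag{1.1}$$
over $f\in L^2(X)$. Here $\mu_{(X,f)}$ is the functional varifold of $(X,f)$, and the norm comes from a Gaussian kernel.

This double-integral energy need not be weakly lower semicontinuous (see [3] for the general theory). In [1] it is relaxed to Young measures, and the relaxed minimizer is shown to be a function when $\gamma_f/\gamma_W$ is large. Nardi, Charlier and Trouvé obtain the convergence of discrete minimizers under the same condition [7, Remark 7.6]. They give the dependence on the weights, together with possible oscillations, as their reason for adopting a $BV$ penalty [7, Remark 4.3]. Sobolev penalties are developed in [2]. We know of no existence result for (1.1) beyond the regime of a large penalty.

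**Contributions.** We ask which targets admit an optimal signal for *every* choice of weights. We assume that $X$ is piecewise flat, or that it satisfies no analytic first-order equation on a set of positive area. The second property is generic among smooth surfaces (Proposition 4.2). We prove that there is a unique minimizer for all weights in two situations.

- The signal $g$ is bounded, and is a nonzero constant near suitable points where $Y$ protrudes from the convex hull of $X$ (Theorem 5.1). For generic smooth $X$, and any smooth $Y$ not contained in that hull, this covers all nowhere vanishing piecewise constant signals (Corollary 5.2).
- The surface $Y$ is arbitrary, and $g$ lies in a dense $G_\delta$ subset of $L^2(Y)$ (Theorem 5.3).

Some condition on the target is needed. If $X$ is generic, $Y\ne X$ is a translate of $X$ and $g\equiv s$, then existence holds for all weights exactly when $s\neq0$ (Remark 5.5).

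The relaxed minimizer lives on the minima in $t$ of a potential $t^2+w(x,t)$, where $w$ is the Gaussian convolution of a partly unknown measure. Oscillation requires two minima of equal depth over a set of positive area. Using the analyticity of Gaussians to constrain an optimal measure is a classical idea [12], and Jensen's formula serves that purpose in [9]. Here the identity theorem is not enough, because the two depths are only local branches of multivalued functions. We continue them using the theory of implicit functions of Julia and Stoïlow [4, 13], and obtain a contradiction at infinity. The resulting Propositions 3.6 and 3.7 are the main new step.

**Structure of the paper.** Section 2 recalls the relaxed problem. Section 3 studies the critical points of Gaussian potentials in $\mathbb C^2$. Section 4 states the geometric assumptions and reduces the matching problem to Section 3. The existence and convergence theorems are proved in Section 5, and the genericity of our assumption on $X$ in the Appendix.

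## 2. Functional varifolds and the relaxed problem

This section fixes notation and gives the properties we need of the relaxation introduced in [1].

A *surface* is either a compact two-dimensional $C^2$ submanifold of $\mathbb R^3$, possibly with boundary, or a finite triangulation. Its area is $|X|$. Let $Z=\mathbb R^3\times G(3,2)$ and $j_X(p)=(p,T_pX)$. The measures $\mu_X$ on $Z$ and $\mu_{(X,f)}$ on $Z\times\mathbb R$ are the images of the area measure under $j_X$ and $(j_X,f)$.

Fix $c_0>0$. For $q=(p,T)$ and $q'=(p',T')$, with unit normals $n,n'$, set
$$K(q,q')=e^{-|p-p'|^2-c_0(1-\langle n,n'\rangle^2)},\qquad \|\mu\|^2=\iint K(q,q')e^{-(t-s)^2}d\mu(q,t)\,d\mu(q',s).$$
After rescaling space and signal, (1.1) with the kernels of [7, Section 3] is a multiple of
$$E_\lambda(f)=\|f\|^2_{L^2(X)}+\frac\lambda2\|\mu_{(X,f)}-\mu_{(Y,g)}\|^2,$$
where $\lambda>0$ is proportional to $\gamma_W/\gamma_f$.

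Let $\mathcal M^X$ be the set of positive measures on $Z\times\mathbb R$ with first marginal $\mu_X$. For $\nu\in\mathcal M^X$ and a positive measure $\mu$ of finite mass $|\mu|$, the relaxed energy and the potential are
$$\tilde E(\nu)=\int t^2d\nu+\frac\lambda2\|\nu-\mu\|^2,\qquad U(q,t)=t^2+\lambda\int K(q,q')e^{-(t-s)^2}d(\nu-\mu)(q',s).$$

**Proposition 2.1 (Relaxation).**

1. *$\tilde E$ has a unique minimizer $\nu$. It is characterized by being concentrated on the pairs $(q,t)$ such that $t$ minimizes $U(q,\cdot)$. Such pairs satisfy $|t|\le\lambda(|X|+|\mu|)$.*
2. *For narrow convergence, $\nu$ depends continuously on $(\mu,\lambda)$, and the defect*
$$\Delta(\mu,\lambda)=\inf_{\varphi\in C(\mathbb R^3)}\int|t-\varphi(p)|^2d\nu$$
*is upper semicontinuous.*
3. *$E_\lambda$ has a minimizer if and only if $\Delta(\mu_{(Y,g)},\lambda)=0$. The minimizer is then unique, and every minimizing sequence converges to it in $L^2(X)$.*

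*Proof.* 1. Sublevel sets of $\tilde E$ are tight and the kernel is bounded and continuous, so a minimizer exists. The bound on $t$ follows from $U_t=0$. We have
$$\tilde E(\nu')-\tilde E(\nu)=\int U\,d(\nu'-\nu)+\frac\lambda2\|\nu'-\nu\|^2, \tag{2.1}$$
so the stated condition is sufficient. For necessity, let $\tau(q)$ be the least minimizer of $U(q,\cdot)$, and vary $\nu$ along the segment towards $\mu_{(X,\tau\circ j_X)}$.

By (2.1), two minimizers satisfy $\|\nu'-\nu\|=0$. Expanding in powers of $\langle n,n'\rangle^2$ shows that the kernel is $e^{-c_0}$ times the Gaussian kernel of $\mathbb R^4$, plus a positive semidefinite kernel. By the Fourier transform, $\nu$ and $\nu'$ have the same $(p,t)$ marginal. Since $T$ is a function of $p$, they coincide.

2. Along a convergent sequence of data, the minimizers are supported in one compact set, and their limit points minimize the limiting energy. Uniqueness gives continuity. Thus $\Delta$ is an infimum of continuous functions.

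3. Every compactly supported element of $\mathcal M^X$ is a narrow limit of measures $\mu_{(X,f_k)}$ with $f_k$ uniformly bounded [8]. Hence $\inf E_\lambda=\min\tilde E$. The defect is the integral of the conditional variance of $t$ given $p$, so it vanishes exactly when $\nu=\mu_{(X,f)}$ for some $f$. In that case a minimizing sequence satisfies $\mu_{(X,f_k)}\to\nu$ narrowly. It follows that $f_k\rightharpoonup f$ and $\|f_k\|_{L^2}\to\|f\|_{L^2}$. ∎

## 3. Critical curves of Gaussian potentials

In this section $\sigma$ is a finite signed measure supported in $[-M,M]^2$, with $M\ge1$. Constants $c,C>0$ may depend on $\sigma$. For $z=(x,t)\in\mathbb C^2$ put
$$w(z)=\int e^{-(x-y)^2-(t-s)^2}d\sigma(y,s),\qquad F=t^2+w,\qquad Q=x^2+t^2. \tag{3.1}$$
Since the support is compact,
$$|e^Qw|+|e^Qw_t|\le e^{C(1+|z|)}. \tag{3.2}$$
The *critical curve* is $\mathcal C=\{F_t=0\}$. It contains no line $\{x\}\times\mathbb C$, because $F_t\to\infty$ as $t\to+\infty$.

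### 3.1. Sheets and ties

A *curve over* a domain $D\subset\mathbb C$ will mean an irreducible one-dimensional closed analytic subset $P$ of $D\times\mathbb C$ contained in $\mathcal C$. Its fibres are denoted by $P_x$.

**Definition 3.1 (Ties).** A *sheet* is a holomorphic function $t_1:D\to\mathbb C$ whose graph lies in $\mathcal C$. We identify it with its graph. A *partner* of $t_1$ is a different curve over $D$ on which $F(x,t)=F(x,t_1(x))$. A sheet with a partner is *tied*. The measure $\sigma$ is *tie-free* if no sheet is tied.

Part (a) below is a weak form of the classical results recalled in [4].

**Lemma 3.2 (Continuation).** *(a) A curve over $D$ projects onto a dense subset of $D$.*

*(b) If an irreducible component $\Sigma$ of $\mathcal C$ contains a tied sheet, then all sheets in $\Sigma$ are tied.*

*Proof.* (a) Choose $a\in\mathbb C$ with $P\ne D\times\{a\}$, and remove from $D$ the closed discrete set where $a\in P_x$. On the remaining domain let $\psi(x)=-\log\operatorname{dist}(a,P_x)$, with $\psi=-\infty$ on empty fibres. This function is upper semicontinuous because $P$ is closed. Where it is finite, the maximum of $-\log|t-a|$ over the local branches through a nearest point is a subharmonic minorant touching $\psi$. So $\psi$ is subharmonic and not identically $-\infty$. It cannot equal $-\infty$ on an open set.

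(b) By (a), a sheet is tied if and only if its restriction to any given subdomain is tied. Being tied is therefore a locally constant property on the set of regular unramified points of $\Sigma$. This set is connected and dense in $\Sigma$. ∎

### 3.2. Behaviour at infinity

Let
$$A=\{x:\ |\arg x|<2\pi/9,\ \operatorname{Re}x^2>R\},$$
where $R$ is large and may be increased finitely many times.

**Lemma 3.3.** *(a) On $\mathcal C\cap\{|t|\ge1\}$ we have $\operatorname{Re}Q\le C|z|$.*

*(b) For $x\in A$, the function $F_t(x,\cdot)$ has exactly one zero $t_0(x)$ in $|t|\le|x|/3$, and it is simple. Both $t_0(x)$ and $F_0(x):=F(x,t_0(x))$ tend to $0$ as $x\to\infty$ in $A$.*

*(c) For $x\in A$ and $r\ge|x|/3$, it has at most $Cr^2$ zeros in $|t|\le r$.*

*Proof.* On $\mathcal C$ we have $2te^Q=-e^Qw_t$, so (3.2) gives (a). For $x\in A$ and $|t|\le|x|/3$ we have $\operatorname{Re}Q\ge(\frac16-\frac19)|x|^2$. Hence $w$ and $w_t$ tend to $0$ uniformly there, and Rouché's theorem gives (b). Finally, $|e^QF_t|$ is at least $1$ at $t=1$ and at most $e^{Cr^2}$ for $|t|\le4r$. Jensen's formula gives (c). ∎

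We call $t_0$ the *main sheet*, and write $\Sigma_0$ for the component of $\mathcal C$ containing it. Any other curve over a subdomain of $A$ is called *outer*. On an outer curve,
$$|t|>|x|/3,\qquad \operatorname{Re}t^2\le C|t|. \tag{3.3}$$

For $x_*\in A$ and an open sector $\Lambda\subset\{|\arg\zeta|<4\pi/9\}$, set
$$D(x_*,\Lambda)=\{x:\ \operatorname{Re}x>0,\ x^2-x_*^2\in\Lambda\}\subset A.$$
All sectors have vertex $0$.

**Lemma 3.4 (Outer curves are wide).** *Let $\Lambda$ have opening $\alpha$, and let $P$ be an outer curve over $D(x_*,\Lambda)$ on which $t$ stays in a closed sector of opening $\omega$. Suppose that $\#\{t\in P_x:|t|\le r\}\le Cr^\ell$ for all $x$ and $r$, with $\ell>0$. Then $\omega(\ell+2\pi/\alpha)\ge\pi$.*

*Proof.* Otherwise choose $\gamma>\ell+2\pi/\alpha$ with $\gamma\omega<\pi$. If $e^{i\theta}$ bisects the sector, then $\phi(t)=\operatorname{Re}\big[(e^{-i\theta}t)^{-\gamma}\big]$ is positive and harmonic on a slightly larger sector. Put
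$$H(x)=\sum_{t\in P_x}\phi(t),$$
counting each point with the local degree of the projection. The counting bound persists with these multiplicities, as one sees from nearby fibres. By (3.3), $0\le H(x)\le C|x|^{\ell-\gamma}$.

We claim that $H$ is superharmonic. The harmonic function $\phi(t)-r^{-\gamma}\log(4r/|t|)$ is negative on $|t|=r$ and positive for $|t|\ge4r$. Let $\phi_r$ equal this function for $|t|\le r$, and its minimum with $0$ for $|t|\ge r$. Then $\phi_r$ is continuous and superharmonic, and vanishes for $|t|\ge4r$. Its sum over $P_x$ is locally a sum over a finite branched cover, so it is continuous and superharmonic in $x$. It differs from $H$ by $O(r^{\ell-\gamma}\log r)$, uniformly in $x$. This proves the claim.

Since $H\not\equiv0$, it is positive. Map $\Lambda$ onto a half-plane by a power of $\zeta=x^2-x_*^2$, and compare $H$ with a Green function. Far out on the bisector of $\Lambda$, the minimum principle gives $H\ge c|\zeta|^{-\pi/\alpha}$. This contradicts $\gamma-\ell>2\pi/\alpha$. ∎

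**Definition 3.5 (Regular measures).** A finite compactly supported measure $m$ of constant sign on $\mathbb R$ is *regular* if $|m|([y_0-r,y_0])\sim cr^\beta$ as $r\to0$, where $y_0=\max\operatorname{supp}m$ and $c,\beta>0$.

For such a measure there is $a\ne0$ with
$$b(x):=\int e^{2xy-y^2}dm(y)\sim a\,x^{-\beta}e^{2xy_0}\qquad(x\to\infty,\ |\arg x|\le\pi/3). \tag{3.4}$$
Indeed, $b(x)=2xe^{2xy_0}\int_0^\infty e^{-2xr}N(r)\,dr$ with $N(r)=\int_{[y_0-r,y_0]}e^{-y^2}dm$, and dominated convergence applies after rescaling $r$ by $|x|$. In particular, $\log b$ has a holomorphic branch of size $O(|x|)$ far out in this sector.

We say that $m\otimes\delta_s$ *dominates* on a set $\Omega\subset\{|\arg x|\le\pi/3\}$ if
$$w=b(x)e^{-x^2-(t-s)^2}(1+\eta),$$
where $\eta,\eta_t,\eta_{tt}\to0$ uniformly on $\Omega$ as $x\to\infty$. Then $w_t=-2(t-s+\eta_1)w$, with $\eta_1$ and $\partial_t\eta_1$ tending to $0$. Where $t\neq0$ and $t$ stays away from $s$, this gives
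$$F_t=2t\,(1-e^{G-Q}),\qquad G=\log b+2st-s^2+\log(1+\eta)+\log\frac{t-s+\eta_1}{t}. \tag{3.5}$$
When $x$ is large and $|t|\ge|x|/10$, we use principal values in the last two terms, so that $G=O(|z|)$ and $G_t=O(1)$. At such points of $\mathcal C\cap\Omega$,
$$Q-G\in2\pi i\mathbb Z,\qquad \operatorname{Re}Q=O(|z|),\qquad w=1+o(1),\qquad F_{tt}\ne0. \tag{3.6}$$

### 3.3. Two classes of tie-free measures

In both results below, nothing is assumed about $\sigma'$ beyond the position of its support. In the applications it contains the unknown minimizer.

**Proposition 3.6 (A protruding plateau).** *Let $\sigma=m\otimes\delta_s+\sigma'$, where $m$ is regular, $s\neq0$, and $\sigma'$ is supported in $\{y\le y_0-d\}$ with $d>0$. Then $\mathcal C$ is irreducible and $\sigma$ is tie-free.*

*Proof.* After translating $x$ and enlarging $M$, we may assume $y_0=0$. Let $\kappa=\min(1,d/(4M))$. By (3.4), $m\otimes\delta_s$ dominates on
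$$\Omega=\{|\arg x|\le\pi/3,\ |\operatorname{Re}t|\le\kappa\operatorname{Re}x\},$$
since $\eta,\eta_t,\eta_{tt}$ are $O(|x|^\beta e^{-2d\operatorname{Re}x+4M|\operatorname{Re}t|})$. Put $u=x+it$ and $v=x-it$, so that $Q=uv$, and let $\varepsilon=\kappa/100$.

**Step 1.** *Let $z_*\in\mathcal C$ have $u_*$ real, positive and large, with $e^{-31}\varepsilon\le|v_*|/u_*\le\varepsilon$. Then $z_*$ is a regular point of $\mathcal C$ and lies on $\Sigma_0$.*

We have $x_*=(u_*+v_*)/2$ and $t_*=-i(u_*-v_*)/2$. Thus $|\operatorname{Re}t_*|\le\varepsilon u_*/2$ and $z_*\in\Omega$. Since $|Q_*|\ge cu_*^2$, (3.6) gives $|\arg Q_*|=\pi/2+o(1)$.

We follow $\mathcal C$ over the segment $t=\rho t_*$, $0<\rho\le1$. Set
$$\xi_\rho=Q_*-\rho^2t_*^2+\log\frac1\rho=\rho^2x_*^2+(1-\rho^2)Q_*+\log\frac1\rho .$$
The three terms on the right lie in a common sector of opening less than $2\pi/3$. Hence $|\xi_\rho|$ is at least half the sum of their moduli. In particular $|\xi_\rho|\ge cu_*^2$, and $|\arg\xi_\rho|\le\pi/2+o(1)$.

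For $\xi$ in the disc $|\xi-\xi_\rho|\le|\xi_\rho|/10$, the root $x=\sqrt\xi$ satisfies $|\arg x|<\pi/3$ and $\operatorname{Re}x\ge\rho u_*/7$. So $x$ is large and $(x,\rho t_*)\in\Omega$. The segment $[0,t_*]$ is nearly vertical, so it stays at distance at least $|s|/2$ from $s$. The branch of $G$ therefore continues along it, and
$$G(x,\rho t_*)=\log(1/\rho)+O(|x|+u_*).$$

On the disc, the equation $Q-G=Q_*-G(z_*)$ now reads $\xi-\xi_\rho=O(|\xi_\rho|^{1/2})$, with a holomorphic right side. By Rouché's theorem it has exactly one solution. This solution is simple, is continuous in $\rho$, and equals $x_*^2$ at $\rho=1$. By (3.5) we obtain a path of regular points of $\mathcal C$ starting at $z_*$. As $\rho\to0$, we have $x^2\sim\log(1/\rho)$ and $t\to0$, so the path reaches the main sheet.

**Step 2.** *$\mathcal C$ is irreducible.*

Let $\Sigma\neq\Sigma_0$ be a component. We first show that, outside a ball, it avoids the cone
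$$e^{-16}\varepsilon<|v/u|<e^{-15}\varepsilon .$$
Suppose that $z_1\in\Sigma$ lies far out in this cone, and consider the compact box
$$\mathcal N=\big\{\,\big|\log|u/u_1|\big|\le5,\ \big|\log|Q/Q_1|\big|\le5\,\big\}.$$
In $\mathcal N$ we have $e^{-31}\varepsilon\le|v/u|\le\varepsilon$. On $\Sigma\cap\mathcal N$, the function $u$ is never real and positive, by Step 1. Neither is $Q$, by Lemma 3.3(a). With principal logarithms,
$$h=-\operatorname{Re}\Big[\Big(\operatorname{Log}\frac{-u}{|u_1|}\Big)^2+\Big(\operatorname{Log}\frac{-Q}{|Q_1|}\Big)^2\Big]$$
is therefore pluriharmonic near $\Sigma\cap\mathcal N$. But $h(z_1)\ge0$, while $h\le2\pi^2-25<0$ on $\Sigma\cap\partial\mathcal N$. This contradicts the maximum principle.

Take linear coordinates $(z',z'')$ whose axis $\{z'=0\}$ lies in the cone. Then $|z''|\le C(1+|z'|)$ on $\Sigma$. An analytic curve with this property is algebraic [10]: it is a finite cover of the $z'$ plane, and the symmetric functions of its fibres are polynomials.

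Let $t(x)$ be a Puiseux branch of $\Sigma$ at $x=\infty$. By (3.3), $t\sim a x^\gamma$ with $a\neq0$ and $\gamma\ge1$. Unless $\gamma=1$ and $a^2=-1$, we have $\operatorname{Re}Q\ge c|z|^2$ along some ray, contrary to Lemma 3.3(a). Hence $t\sim\pm ix$, and the branch lies in $\Omega$ for large real $x>0$. There $w=1+o(1)$, so
$$\operatorname{Re}\big(x^2+(t(x)-s)^2\big)=\log|b(x)|+o(1)=-\beta\log x+O(1).$$
The left side is a real Puiseux series, so it is bounded or grows like a power of $x$. This is a contradiction.

**Step 3.** *No sheet is tied.*

Otherwise, by Step 2 and Lemma 3.2, the main sheet has a partner $P$ over a domain $D(x_*,\Lambda)$ with $\alpha=8\pi/9$. This curve is outer. At a point of $P\cap\Omega$, (3.6) would give $F=t^2+1+o(1)$, whereas $F=F_0(x)=o(1)$. Thus $\operatorname{Re}t\neq0$ on $P$. By (3.3), $t$ makes an angle at most $\pi/4+o(1)$ with the imaginary axis. Since $P$ is connected, $t$ stays in a sector of opening $\omega=2\pi/7$.

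On $P$ we have $w=F_0-t^2$ and $w_t=-2t$. So $P_x$ consists of zeros of
$$J(x,t)=e^Q\big(2tw+(F_0(x)-t^2)w_t\big).$$
By (3.2), $|J|\le e^{Cr}$ for $|t|\le4r$ and $r\ge|x|/3$. Since $(x,i)\in\Omega$, we also have $J(x,i)=(2s+o(1))\,e^Qw$, whence $|J(x,i)|\ge c|x|^{-\beta}$. Jensen's formula gives the counting bound of Lemma 3.4 with $\ell=1$. That lemma is now contradicted by $\frac{2\pi}7\big(1+\frac94\big)=\frac{13\pi}{14}<\pi$. ∎

**Proposition 3.7 (Two spikes).** *Let $m$ be regular and supported in $[-L,L]$, let $\sigma'$ be supported in $[-L,L]^2$, and let $S\ge1000L$, with $L\ge1$. Then $\sigma=\sigma'+m\otimes(\delta_S+\delta_{-2S})$ is tie-free.*

*Proof.* Let
$$\Omega_\pm=\{x\in A,\ |t|\ge|x|/10,\ \pm\operatorname{Re}t\ge|t|/20\},\qquad\Omega=\Omega_+\cup\Omega_-.$$
On $\Omega$ we have $|\operatorname{Re}t|\ge|x|/200$ and $|b(x)|\ge e^{-3L|x|}$. Hence $m\otimes\delta_S$ dominates on $\Omega_+$ and $m\otimes\delta_{-2S}$ on $\Omega_-$. Indeed, the relative contribution of $\sigma'$ is $O(e^{5L|x|-2(S-L)|\operatorname{Re}t|})$, and that of the other spike is $O(e^{-6S|\operatorname{Re}t|})$. The same bounds hold for the $t$-derivatives.

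**Step 1.** *If $\Lambda$ has opening $\pi/6$, every outer curve over $D(x_*,\Lambda)$ has a point with $|\operatorname{Re}t|\ge|t|/10$, and so meets $\Omega$.*

Otherwise Lemma 3.4 applies with $\ell=2$, by Lemma 3.3(c), and with $\omega=2\arcsin\frac1{10}$. But $14\,\omega<\pi$.

**Step 2.** *Distinct points $(x,t)$ and $(x,t')$ of $\mathcal C\cap\Omega$ have distinct values of $F$, both different from $F_0(x)$.*

By (3.6) the values are $t^2+1+o(1)$ and $t'^2+1+o(1)$, which gives the last assertion. If they are equal, then $t'=\pm t+o(1/|t|)$.

With the plus sign, the segment between the points lies in $\Omega$. The increment of $Q-G$ along it is $(2t+O(1))(t'-t)=o(1)$. It belongs to $2\pi i\mathbb Z$, so it vanishes and $t'=t$.

With the minus sign, we may assume $(x,t)\in\Omega_+$ and $(x,t')\in\Omega_-$. Since $w=1+o(1)$ at both points,
$$o(1)=\operatorname{Re}\big[(t-S)^2-(t'+2S)^2\big]=2S\operatorname{Re}t+O(1).$$
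This is impossible for $R$ large.

**Step 3.** *Every component $\Sigma$ of $\mathcal C$ contains a sheet that is not tied.* By Lemma 3.2, this finishes the proof.

Steps 1 and 2 show that the main sheet is not tied. Let $\Sigma\ne\Sigma_0$. By Lemma 3.2(a) and Step 1, $\Sigma$ has a point $z_*$ with $x_*\in A$ that satisfies (3.3) and $|\operatorname{Re}t_*|\ge|t_*|/10$. Thus $\pi/3\le|\arg t_*^2|\le\pi-\frac15$. Take $\Lambda=\{-\pi/3<\arg\zeta<-\pi/6\}$ if $\operatorname{Im}t_*^2>0$, and the conjugate sector otherwise.

For $\zeta\in\overline\Lambda$, put $x=\sqrt{x_*^2+\zeta}$ and $\tau=t_*^2-\zeta$. Both $t_*^2$ and $-\zeta$ lie in the sector $\pi/3\le\arg\le\pi-\frac15$, or both in its conjugate. So does $\tau$, and
$$|\tau|\ge\tfrac12(|t_*|^2+|\zeta|)\ge|x|^2/18 .$$
If $|t^2-\tau|\le|\tau|/20$ and $\operatorname{Re}t$ has the sign of $\operatorname{Re}t_*$, it follows that $(x,t)$ lies in the same set $\Omega_\pm$ as $z_*$. There the equation $Q-G=Q_*-G(z_*)$ reads $t^2-\tau=O(|\tau|^{1/2})$.

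Rouché's theorem yields a sheet $t_1$ over $D(x_*,\Lambda)$ that lies in $\Omega$ and tends to $t_*$ at the vertex. By (3.6), all points of $\mathcal C\cap\Omega$ are regular points of $\mathcal C$. Hence $t_1$ lies in $\Sigma$, and no other curve over this domain meets it. By Step 2, a partner of $t_1$ would be outer and disjoint from $\Omega$. Step 1 excludes this. ∎

## 4. Surfaces and targets

We now describe the surfaces for which a failure of existence produces a tied sheet, and the directions in which a target gives a regular measure.

### 4.1. The source surface

**Definition 4.1 (Transcendental surfaces).** A $C^2$ surface $X$ is *transcendental* if, for every real-analytic function $\varphi\not\equiv0$ on a connected open set $O\subset Z$, the set $\{p\in X:\ j_X(p)\in O,\ \varphi(j_X(p))=0\}$ has zero area.

**Proposition 4.2.** *Let $N$ be a compact smooth two-dimensional manifold, possibly with boundary, and let $2\le k\le\infty$. The $C^k$ embeddings $N\to\mathbb R^3$ with transcendental image form a residual set.*

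The proof is in the Appendix.

**Hypothesis 1.** *$X$ is transcendental, or it is piecewise flat, that is, contained in finitely many planes $\Pi_i$.*

A *system of directions* for $X$ is a nonempty finite set $\mathcal E$ of unit vectors. In the piecewise flat case, we require it to contain a vector parallel to each $\Pi_i$.

Let $\mu$ have compact support, and let $\nu$ be the relaxed minimizer. Fix $p_0\in X$, a plane $T$ and a unit vector $e$. Write $y=(p'-p_0)\cdot e$, and let $\sigma$ be the image under $(q',s)\mapsto(y,s)$ of
$$\lambda\,e^{y^2}K((p_0,T),q')\,d(\nu-\mu)(q',s). \tag{4.1}$$
Then $U((p_0+xe,T),t)$ is the function $F$ of (3.1). We call $\sigma$ a *section* in the direction $e$.

**Lemma 4.3 (Reduction).** *Assume Hypothesis 1, and suppose that all sections in the directions of a system $\mathcal E$ are tie-free. Then $U(j_X(p),\cdot)$ has a single minimizer for almost every $p\in X$. In particular $\Delta(\mu,\lambda)=0$.*

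*Proof.* The function $U$ is real-analytic, and no $U(q,\cdot)$ is constant. So each minimizer is a simple zero of $\partial_t^kU(q,\cdot)$ for some $k\ge1$. All minimizers therefore lie on countably many analytic graphs over open subsets of $Z$.

If the conclusion fails, there are analytic functions $\tau_1<\tau_2$ on a connected open set such that
$$\varphi(q)=\big(U(q,\tau_1)-U(q,\tau_2)\big)^2+U_t(q,\tau_1)^2+U_t(q,\tau_2)^2$$
vanishes at $j_X(p)$ for a set of points $p$ of positive area. If $X$ is transcendental, then $\varphi\equiv0$. If $X$ is piecewise flat, let $\Pi_i$ carry positive area of this set, and let $T$ be its direction. Then $\varphi(\cdot,T)$ vanishes on $\Pi_i$ near a density point of the set.

In both cases there are $p_0\in X$, $T$ and $e\in\mathcal E$ with $\varphi(p_0+xe,T)=0$ for small real $x$. The holomorphic extensions of $\tau_1(p_0+xe,T)$ and $\tau_2(p_0+xe,T)$ are then sheets, and each is a partner of the other. ∎

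### 4.2. Caps of the target

For a compact set $B\subset Y$ and a unit vector $e$, let $h_B(e)=\max_{p\in B}p\cdot e$. The sets $B_r=\{p\in B:\ p\cdot e\ge h_B(e)-r\}$, $r>0$, are its *caps*.

**Definition 4.4 (Protruding plateau).** The pair $(B,e)$ is *regular* if, for some $\beta>0$, the measures $r^{-\beta}\mu_{B_r}$ converge narrowly to a nonzero measure as $r\to0$. The target $(Y,g)$ has a *protruding plateau* in the direction $e$ if $(Y,e)$ is regular, $h_Y(e)>h_X(e)$, and $g$ equals a nonzero constant on some cap.

The weight in (4.1) is positive and continuous. So, if $(B,e)$ is regular, the weighted image of $\mu_B$ under $y$ is a regular measure.

If the height $p\cdot e$ on a triangulation is maximal only at one vertex, the pair is regular with $\beta=2$. For smooth targets we have the following.

**Lemma 4.5.** *Let $Y$ be a $C^2$ surface, and let $\Gamma\subset Y$ satisfy $\mathcal H^2(\Gamma)=\mathcal H^1(\Gamma\cap\partial Y)=0$. For almost every $e$, the pair $(Y,e)$ is regular, and the height is maximal at a single point, which is not in $\Gamma$.*

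*Proof.* The maximum point is unique wherever the convex function $h_Y$ is differentiable. Consider the maps to the sphere from the unit normal bundles of $Y$ and of the curve $\partial Y$. They are $C^1$ maps between two-dimensional manifolds. Their critical values are null by Sard's theorem, and so are the images of the fibres over $\Gamma$. The normals to $Y$ along $\partial Y$ also form a null set.

For the remaining directions there are two cases. At an interior point the maximum is nondegenerate, and $|Y_r|\sim cr$. At a boundary point the height has nonzero differential and a nondegenerate maximum along $\partial Y$, and $|Y_r|\sim cr^{3/2}$. In both cases $r^{-\beta}\mu_{Y_r}$ tends to a positive multiple of a Dirac mass. ∎

## 5. Existence for all weights and convergence of minimizers

This section contains the main results. The first concerns explicit targets.

**Theorem 5.1 (Targets with a plateau).** *Let $X$ satisfy Hypothesis 1 and let $g\in L^\infty(Y)$. Suppose that $(Y,g)$ has a protruding plateau in each direction of some system of directions for $X$. Then $E_\lambda$ has a unique minimizer for every $\lambda>0$. The minimizer is bounded, and it has bounded variation if $X$ is piecewise flat.*

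*Proof.* Fix a direction $e$ of the system. Choose $0<d<h_Y(e)-h_X(e)$ so that $g=s\ne0$ on the cap $Y_d$. In any section in this direction, the cap contributes $m\otimes\delta_s$ with $m$ regular. The rest of the target and the relaxed minimizer contribute a compactly supported measure in $\{y\le y_0-d\}$. Propositions 3.6 and 2.1 and Lemma 4.3 give existence, uniqueness and boundedness.

By Lemma 4.3, the minimizer is $\tau\circ j_X$, where $\tau(q)$ is the least minimizer of $U(q,\cdot)$. On a compact square in $\Pi_i$, with the tangent plane fixed, $\tau$ is bounded and globally subanalytic. The restrictions of such a function to lines have a uniformly bounded number of intervals of monotonicity [11]. Their variations are thus uniformly bounded, and $\tau$ is $BV$ on the square. ∎

**Corollary 5.2.** *Let $X$ be transcendental, and let $Y$ be a $C^2$ surface not contained in the convex hull of $X$. Let $g$ be bounded, and locally constant and nonzero outside a closed set $\Gamma$ as in Lemma 4.5. Then $E_\lambda$ has a unique minimizer for every $\lambda>0$.*

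*Proof.* The directions with $h_Y>h_X$ form a nonempty open set. By Lemma 4.5, almost all of them carry a protruding plateau. ∎

The second result makes no assumption on the position of the target.

**Theorem 5.3 (Generic targets).** *Let $X$ satisfy Hypothesis 1 and let $Y$ be any surface. The signals $g$ for which $E_\lambda$ has a unique minimizer for every $\lambda>0$ form a dense $G_\delta$ subset of $L^2(Y)$.*

*Proof.* Put $\Delta_n(\mu)=\max_{1/n\le\lambda\le n}\Delta(\mu,\lambda)$. By Proposition 2.1 this function is upper semicontinuous, and the set in question is the intersection of the open sets
$$O_n=\{g\in L^2(Y):\ \Delta_n(\mu_{(Y,g)})<1/n\}.$$
By Baire's theorem, it suffices to approximate every bounded $g$ by elements of $O_n$.

Take a $C^2$ parametrization $\psi$ of a piece of $Y$, defined near $0\in\mathbb R^2$. Choose a system $\mathcal E$ such that none of the linear forms $e\cdot D\psi(0)$, $e\in\mathcal E$, vanishes. Choose a triangle with no edge parallel to their kernels, and let $B$ be the image under $\psi$ of a small homothetic copy near $0$. Each height $p\cdot e$ is maximal on $B$ at a single vertex, with nonzero derivative along both adjacent edges. So $(B,e)$ is regular with $\beta=2$.

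Let $L$ exceed $1$, $\operatorname{diam}(X\cup Y)$, $\|g\|_\infty$ and $n(|X|+|Y|)$, and set $S=1000L$. For $0<\theta<1$, consider the positive measure
$$\mu^\theta=\mu_{(Y,g)}-\theta\mu_{(B,g)}+\tfrac\theta2\big(\mu_{(B,S)}+\mu_{(B,-2S)}\big),$$
of mass $|Y|$. For $\lambda\le n$, its relaxed minimizer is supported in $|t|\le L$. All sections in the directions of $\mathcal E$ therefore have the form of Proposition 3.7. Lemma 4.3 gives $\Delta_n(\mu^\theta)=0$.

Choose disjoint sets $B_k^+,B_k^-\subset B$ of area $\theta|B|/2$ whose indicators converge weakly-$*$ to $\theta/2$ on $B$. Let $g_k$ equal $S$ on $B_k^+$, $-2S$ on $B_k^-$, and $g$ elsewhere. Then $\mu_{(Y,g_k)}\to\mu^\theta$ narrowly, so $g_k\in O_n$ for large $k$. Finally,
$$\|g_k-g\|^2_{L^2(Y)}\le9S^2\theta|Y|,$$
and $S$ does not depend on $\theta$. ∎

We turn to the discrete problem. Let $X$ be a $C^2$ surface with triangulations $\mathcal T_h$ satisfying [7, Hypothesis 2]. We use the following properties from [7, Section 5]. Triangles have diameter $O(h)$. After removing a part of area $O(h)$, the triangulation projects bijectively onto $X$ with Jacobian $1+O(h)$. The projection moves points and tangent planes by $O(h)$.

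Let $\mu_h$ be discrete targets with $\|\mu_h-\mu_{(Y,g)}\|\to0$. For a signal $f_h$ with constant value $f_T$ on each triangle $T$, set
$$E_{\lambda,h}(f_h)=\sum_T|T|f_T^2+\frac\lambda2\Big\|\sum_T|T|\,\delta_{(q_T,f_T)}-\mu_h\Big\|^2,$$
where $q_T\in Z$ consists of the barycentre and the plane of $T$. Let $f_h^\ell$ be the projection of $f_h$ onto $X$.

**Theorem 5.4 (Convergence of minimizers).** *Let $g$ be as in Theorem 5.1, or in the set of Theorem 5.3. For every $\lambda>0$ and all minimizers $f_h$ of $E_{\lambda,h}$, the signals $f_h^\ell$ converge in $L^2(X)$ to the minimizer of $E_\lambda$.*

*Proof.* The map $(q,t)\mapsto\delta_{(q,t)}$ is bounded and Lipschitz for $\|\cdot\|$. So the discrete varifold differs from $\mu_{(X,f_h^\ell)}$ by $O(h)$, uniformly in $f_h$. Hence $E_\lambda(f_h^\ell)\le(1+O(h))E_{\lambda,h}(f_h)+o(1)$. Sampling functions of $C(\mathbb R^3)$, which are dense in $L^2(X)$, gives $\limsup_{h\to0}\min E_{\lambda,h}\le\inf E_\lambda$. Thus $f_h^\ell$ is a minimizing sequence, and Proposition 2.1 applies. ∎

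**Remark 5.5 (An exceptional target).** Let $g=0$, let $V(q)=\int K(q,q')\,d(\mu_X-\mu_Y)(q')$, and let $V_*$ be the essential supremum of $V\circ j_X$. By uniqueness, the relaxed minimizer is invariant under $t\mapsto-t$. So only $f=0$ can minimize $E_\lambda$. By Proposition 2.1, it does so exactly when $0$ minimizes $t^2+\lambda Ve^{-t^2}$ almost everywhere, that is, when $\lambda V_*\le1$.

Now let $X$ be transcendental and let $Y\ne X$ be a translate of $X$. Then $\int V\,d\mu_X=\frac12\|\mu_{(X,0)}-\mu_{(Y,0)}\|^2>0$, so $V_*>0$. For $\lambda>1/V_*$, the constant target $g\equiv s$ has no minimizer if $s=0$. By Corollary 5.2, it has a unique minimizer $f_s$ for every $s\ne0$. By Proposition 2.1(2), no subsequence of $f_s$ converges in $L^1$ as $s\to0$. Optimal signals can therefore oscillate arbitrarily fast within the range of our theorems.

**Remark 5.6 (Cases not covered).** Hypothesis 1 excludes curved real-analytic surfaces such as the sphere. We do not know whether Theorem 5.3 holds for them, and we have not characterized the exceptional targets.

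## Appendix: Generic surfaces are transcendental

Generic transcendence properties of a related kind appear in [6]. The argument below compares a random perturbation with the small metric entropy of analytic functions [5].

*Proof of Proposition 4.2.* The space $Z$ is covered by three analytic charts $\mathbb R^5$, one for each coordinate plane. In such a chart, the graph of a function $u$ lifts to its jet $(x,u(x),\nabla u(x))$.

Fix a chart, a closed rational cube $I$ of half-side $l$, and an integer $n$. Let $\mathcal F$ be the set of holomorphic functions on the concentric polydisc of radius $2l$ that are bounded by $1$, are real on $I$, and satisfy $\max_I|\varphi|\ge1/n$. This set is compact by Montel's theorem. Let $\mathcal B$ be the set of embeddings whose image $X$ satisfies
$$\big|\{p:\ j_X(p)\in I,\ \varphi(j_X(p))=0\}\big|\ge1/n\quad\text{for some }\varphi\in\mathcal F.$$
Every embedding with non-transcendental image lies in one of these countably many sets. Each is closed, by compactness of $\mathcal F$ and the reverse Fatou lemma. We show that $\mathcal B$ has empty interior, using two facts valid for small $\varepsilon$.

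(i) *$\mathcal F$ has an $\varepsilon$-net in $C(I)$ with at most $\exp(C|\log\varepsilon|^6)$ elements.* Truncate the Taylor series at degree $O(|\log\varepsilon|)$ and round the coefficients. Then select one element of $\mathcal F$ in each resulting class.

(ii) *There is $a>0$ such that $\operatorname{vol}\{q\in I:|\varphi(q)|\le\varepsilon\}\le C\varepsilon^a$ for all $\varphi\in\mathcal F$.* Near each element of $\mathcal F\times I$, either $\varphi$ or a directional derivative of some order $j\ge1$ is bounded away from zero. On an interval where $|\varphi^{(j)}|\ge c$, the sublevel set has length $O(\varepsilon^{1/j})$. Fubini's theorem and compactness give the claim.

Start from a smooth embedding with image $X$, and fix a finite $k\ge2$. This suffices also for the $C^\infty$ topology, since our perturbations are smooth. Let $I'$ be a slightly larger cube. Under a small $C^1$ perturbation, points with lift outside $I'$ keep their lift outside $I$. Up to area $1/(8n)$, cover $j_X^{-1}(I')$ by finitely many disjoint pieces of the interior of $X$ that are graphs over closed squares.

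Pack these squares with grid cells of small side $r$. Fix a smooth cutoff $\chi$ supported inside the unit cell and equal to $1$ on a concentric square, the *core*. Choose the core so large that, for small $r$, the parts of the pieces not lying over cores have area at most $1/(4n)$. On the cell with centre $x_0$, add to the graph function
$$r^{k+1}\chi\Big(\frac{x-x_0}r\Big)\Big(\omega_0+\omega'\cdot\frac{x-x_0}r\Big),$$
where $(\omega_0,\omega')$ is uniform in $[-1,1]^3$, independently for each cell. The perturbation is $O(r)$ in $C^k$. At each $x$ in a core, the random vector $(u(x),\nabla u(x))$ has density at most $r^{-3k-1}$.

Take $\varepsilon=r^{(3k+2)/a}$. For $\varphi\in\mathcal F$, let $\Theta_\varphi$ be the total measure of the points $x$ in the cores whose jet lies in $I\cap\{|\varphi|\le\varepsilon\}$. By (ii), $\mathbb E\,\Theta_\varphi=O(r)$. Moreover, $\Theta_\varphi$ is a sum of $O(r^{-2})$ independent variables with values in $[0,r^2]$. For fixed $\theta>0$ and small $r$, Hoeffding's inequality gives
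$$\mathbb P(\Theta_\varphi>\theta)\le e^{-c/r^2}.$$

By (i), for small $r$ some perturbation satisfies $\Theta_\varphi\le\theta$ for all $\varphi$ in the net. Every element of $\mathcal F$ then vanishes on a part of the cores of measure at most $\theta$. Its zero set on the perturbed surface has area at most $C\theta+3/(8n)+o(1)$. For small $\theta$ and $r$ this is less than $1/n$, so the perturbed embedding is not in $\mathcal B$. ∎

## References

[1] B. Charlier, N. Charon, and A. Trouvé, *The fshape framework for the variability analysis of functional shapes*, Found. Comput. Math., 17 (2017), pp. 287–357.

[2] N. Charon, B. Charlier, and A. Trouvé, *Metamorphoses of functional shapes in Sobolev spaces*, arXiv:1608.01832.

[3] P. Elbau, *Sequential lower semi-continuity of non-local functionals*, arXiv:1104.2686.

[4] A. Eremenko, *Exceptional values in holomorphic families of entire functions*, Michigan Math. J., 54 (2006).

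[5] A. N. Kolmogorov and V. M. Tikhomirov, *$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces*, Uspekhi Mat. Nauk, 14 (1959), pp. 3–86.

[6] O. Le Gal, *A generic condition implying o-minimality for restricted $C^\infty$-functions*, Ann. Fac. Sci. Toulouse Math., 19 (2010), pp. 479–492.

[7] G. Nardi, B. Charlier, and A. Trouvé, *The matching problem between functional shapes via a $BV$ penalty term: a $\Gamma$-convergence result*, arXiv:1503.07685.

[8] P. Pedregal, *Parametrized Measures and Variational Principles*, Birkhäuser, 1997.

[9] Y. Polyanskiy and Y. Wu, *Self-regularizing property of nonparametric maximum likelihood estimator in mixture models*, arXiv:2008.08244.

[10] W. Rudin, *A geometric criterion for algebraic varieties*, J. Math. Mech., 17 (1968), pp. 671–683.

[11] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

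[12] J. G. Smith, *The information capacity of amplitude- and variance-constrained scalar Gaussian channels*, Information and Control, 18 (1971), pp. 203–219.

[13] S. Stoïlow, Mathematica (Cluj), 12 (1936), pp. 123–138.
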